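\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Prob}{\mathbb{P}}

\title{\bfseries Anonymous sharing can sustain a checkpoint storm for ever\\[2pt]
\large\mdseries Stable relays around an unstable synchronous state, and their
probability in a deterministic fleet of identical jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training jobs that share a storage system or a power cap delay one another, and
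operators suspect that jobs which have collided will go on colliding. In the
deterministic model of Le Roux Tardif the synchronous state is a saddle, which
suggests that such a storm almost always disperses. We show that it can last for
ever on an open set of launches, and we find the sharp order of the probability
that it does. Take $N\ge3$ identical jobs with blocking checkpoints and arbitrary
write and compute lengths. Take any anonymous sharing rule whose ratio of write
speed to compute speed is nonincreasing, and not constant, in the number of
writers; equal sharing of a fixed bandwidth qualifies under every power cap. Call
a launch a \emph{permanent $\delta$-storm} if, at every later instant, all jobs
but at most one are within $\delta$ of each other in phase. As $\delta\to0$ with
the fleet fixed, a uniform launch is a permanent $\delta$-storm with probability
of exact order $\delta^{\alpha}\log(1/\delta)$. The exponent is explicit, and for
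uncapped equal sharing it is $2\sum_j\log\binom{N-1}{j}/\log(N-1)$. For small
$\delta$, almost every such storm is a \emph{relay}: the leading job leaves the
pack, gains a full cycle and rejoins at the back, after which the next job does
the same. Infinitely many relays are Lyapunov-stable periodic orbits, and these
pass arbitrarily close to synchrony. They do not attract, because the flow
preserves the product-form measure of queueing theory; they show instead that
this measure is never ergodic for such a fleet. Three jobs launched at random
within $\delta$ of each other storm permanently with a probability that stays
bounded below as $\delta\to0$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A training job saves its state at regular intervals and, if the save is
blocking, stops computing meanwhile. When independent jobs save through one
storage system, overlapping writes take longer and every job involved is delayed.
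A large overlap is called a checkpoint storm. Schedules are staggered to avoid
one, on the suspicion that a storm will repeat itself.

Le Roux Tardif \cite{source} turned this suspicion into a model in which the rate
given to a job depends only on how many jobs are using each resource. That paper
proves that two identical jobs keep their phase gap and that the firing order of
identical jobs never changes. It also proves that, under equal sharing with no
binding power cap, synchrony is a saddle with multipliers $(N-j)/j$. Its simulated
fleets do not cluster. It concludes that sharing does not drive a fleet into
phase, in contrast with excitatory pulse coupling \cite{ms} and with delayed power
control \cite{companion}. The binding cap, asymptotic clustering and the existence
of a global invariant measure are left open.

Those results bear on whether a storm forms. The suspicion has a second half:
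\emph{can a storm that is already present last?} Near a saddle almost every
trajectory is expelled, so the answer appears to be no. But phases live on a
circle. A job expelled from the front of the pack meets less contention and runs
faster. It gains a whole cycle and reaches the pack from behind, which is the
direction in which the saddle contracts. If each job leaves only after its
predecessor has been absorbed, the pack is never short of more than one member.
We call this motion a \emph{relay}.

A relay spends nearly all its time beside a saddle with about $N/2$ expanding
directions, so one would expect it to be very unstable. It need not be. Each gap
between neighbours travels through every rank in turn, and what it loses in the
back half of the pack it regains in the front half. The remaining corrections are
small, and a time-reversal symmetry keeps them from moving any multiplier off the
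unit circle. Since the return map is locally affine, this gives true stability in
every dimension.

\paragraph{Contributions.} All are proved. Items (i) and (ii) are the main
results. Items (i)--(iii) start from $N\ge3$ identical jobs under
Assumptions~\ref{as:block}--\ref{as:cont}, at any load and under any cap.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item \textbf{(Theorem)} There are infinitely many Lyapunov-stable periodic
relays, passing arbitrarily close to synchrony. Permanent $\delta$-storms
therefore contain a nonempty open set for every $\delta>0$ (\S\ref{sec:relay}).
\item \textbf{(Theorem)} The probability of a permanent $\delta$-storm has exact
order $\delta^\alpha\log(1/\delta)$, with $\alpha$ given by \eqref{eq:alpha}. For
small $\delta$ almost every one is a relay, and its time-averaged Kuramoto order
parameter is $1-O(1/\log(1/\delta))$ (\S\ref{sec:law}).
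\item \textbf{(Corollaries, operational)} Three jobs launched together storm
permanently with probability bounded below. A fixed stable relay withstands jitter
$\sigma$ for at least order $\sigma^{-2}$ cycles, and for odd $N$ it withstands
every sufficiently small detuning for ever (\S\ref{sec:practice}).
\item \textbf{(Propositions, by classical means)} The flow preserves a
product-form measure, so asymptotic clustering has probability zero
(\S\ref{sec:measure}). In large uncapped fleets under equal sharing at load
$L<1$, a random launch has an asymptotically geometric burst law
(\S\ref{sec:practice}). We also record a short proof of the pairwise conjecture
of \cite{source}.
\end{enumerate}

\paragraph{Scope.} We contradict no theorem of \cite{source}. What fails is the
inference from an unstable synchronous state to the dispersal of storms. The
exponent $\alpha$ grows quickly with $N$, so simulations from random launches
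would not be expected to find these trajectories. Nothing here is a measurement
of a real facility.

\section{Model}
\label{sec:model}

\begin{definition}[Fleet]
Job $i\in\{1,\dots,N\}$ has compute work $T_i>0$ and write volume $d_i>0$. Its
\emph{position} $x_i$ lies on a circle of length $\ell_i=T_i+d_i$. It writes when
$x_i$ is in the arc $W_i=[-d_i/2,d_i/2)$ and computes otherwise. An \emph{event}
is the start or end of a write, and $n_w$ is the number of writers. For identical
jobs we drop the index from $T,d,\ell,W$.
\end{definition}

\begin{assumption}[Blocking, deterministic cycles]
\label{as:block}
A job is in exactly one phase at a time, and $T_i,d_i$ are the same on every
cycle.
\end{assumption}

\begin{assumption}[Anonymous rates]
\label{as:anon}
When $n_w=q$, each writer advances at speed $w_q>0$ and each computing job at
speed $v_q>0$.
\end{assumption}

\noindent Justification: the model of \cite{source}, with storage throughput $f$
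and power cap $C$, is the case $w_q=f(q)/q$, $v_q=\min\{1,C/(N-q)\}$. Note that
our $v$ is indexed by the number of writers.

Put $n=N-1$ and $\rho_q=w_q/v_q$ for $1\le q\le n$. We choose the unit of write
volume so that $\rho_1=1$.

\begin{assumption}[Contention]
\label{as:cont}
$1=\rho_1\ge\rho_2\ge\dots\ge\rho_n$ and $\rho_n<1$. In particular $N\ge3$.
\end{assumption}

\noindent Justification: for $N\ge3$ this holds whenever $f(q)/q$ is nonincreasing
and either $f(N-1)<N-1$ or $C<N-1$. It covers \emph{equal sharing}, $f\equiv1$,
under every cap. It also covers a cap $C<N-1$ with no storage contention at all.

\begin{definition}[Permanent storm]
For identical jobs, $S_\delta$ is the set of initial states such that, at every
time $t\ge0$, some arc of length $\delta$ contains at least $N-1$ of the
positions. The excepted job may change with time. We write $\Prob$ for the uniform
law on initial states, and $R=|N^{-1}\sum_i e^{2\pi\mathrm{i}x_i/\ell}|$ for the
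order parameter.
\end{definition}

\paragraph{Dimensionless parameters.} For $1\le j\le n$ set
\begin{equation}
\lambda_j=\frac{\rho_j}{\rho_{N-j}},\qquad \lambda=\lambda_1>1,\qquad
B_j=\lambda_1\cdots\lambda_j,\qquad \beta=\prod_{j=1}^{n-1}B_j,\qquad
\alpha=\frac{2\log\beta}{\log\lambda}.
\label{eq:alpha}
\end{equation}
The $\lambda_j$ are nonincreasing and $\lambda_j\lambda_{N-j}=1$. Hence
$\lambda_j\ge1$ for $j\le N/2$, $\lambda_j\le1$ for $j\ge N/2$, and
\begin{equation}
B_n=1,\qquad B_j=B_{n-j}\ge\lambda\quad(1\le j\le n-1).
\label{eq:B}
\end{equation}
For $N=3$ and $N=4$ the exponent is $\alpha=2$ and $\alpha=4$ under every rule.
For uncapped equal sharing $B_j=\binom{N-1}{j}$, so $\alpha=4+\log_26$ at $N=5$
and $\alpha\sim N^2/\log N$ for large $N$. Constants $c,K>0$, and those implied by
$O(\cdot)$ and $\asymp$, depend only on $N,T,d$ and the rates unless stated
otherwise.

\paragraph{Three facts about the flow.} First, all speeds lie in an interval
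$[r_{\min},r_{\max}]$ with $r_{\min}>0$. A state therefore determines the phases
just before and just after it, and lies on a unique trajectory defined for all
real times. Second, the flow is \emph{reversible}: if $x(t)$ is a trajectory, so
is $-x(-t)$.

Third, it is linear along a fixed order of events. Let $y_i$ be the work left in
the current phase of job $i$, and $r_i$ its speed. If the next event belongs to
job $k$, it occurs after time $y_k/r_k$ and acts by
\begin{equation}
y_i\mapsto y_i-\frac{r_i}{r_k}y_k\quad(i\ne k),\qquad
y_k\mapsto\text{size of the next phase of job }k.
\label{eq:step}
\end{equation}
Simultaneous events are steps of zero duration, taken in any order. Along a
prescribed order the residuals are linear in the initial residuals and the phase
sizes, with coefficients that depend only on the order and the rates. The
prescribed order is the true one as long as all residuals stay nonnegative.

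\section{No attraction at any order}
\label{sec:measure}

The next statement is a case of the product form and insensitivity of
processor-sharing networks \cite{bcmp,kelly,zachary}. We include its short
deterministic proof.

\begin{proposition}[Invariant measure]
\label{prop:measure}
Under Assumptions~\ref{as:block} and \ref{as:anon}, with any $T_i,d_i$, define
$\pi_0=1$ and $\pi_qw_q=\pi_{q-1}v_{q-1}$. The flow preserves the probability
measure $\mu$ with density proportional to $\pi_{n_w(x)}$.
\end{proposition}

\begin{proof}
The state space is cut into $2^N$ boxes, in each of which the flow is a
translation. Trajectories with two simultaneous events lie in countably many
polyhedra of dimension $N-1$ and can be ignored. Consider a face on which job $i$
changes phase while $q-1$ others write. The flux of $\pi_{n_w}\,dx$ per unit area
is $\pi_{q-1}v_{q-1}$ on its computing side and $\pi_qw_q$ on its writing side.
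These agree, so crossing the face preserves the measure.
\end{proof}

By Poincar\'e recurrence, almost every launch whose distance to a given closed set
tends to zero was in that set to begin with. In particular the gap between two
identical jobs tends to zero with probability zero, under any cap.

\begin{proposition}[Pairs]
\label{prop:pair}
Let two identical units cycle through finitely many phases of fixed size. Suppose
each phase uses one resource, whose positive rate per user depends only on its own
number of users. Then the joint state repeats after one cycle of each unit.
\end{proposition}

\begin{proof}
Measure work on each resource by the time it takes a lone user. On different
resources both units then move at speed $1$, and on the same resource they move at
a common speed. So when one has advanced by a full cycle, so has the other.
\end{proof}

This is the conjecture of \cite[\S9]{source}, with anonymity as defined there.
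From now on, unless stated otherwise, the jobs are identical and
Assumptions~\ref{as:block}--\ref{as:cont} hold.

\section{One job laps the pack}
\label{sec:lap}

A \emph{lull} is a time interval on which all jobs compute. Rank the jobs from the
most advanced, the \emph{leader}, and let $a=(a_1,\dots,a_n)$ be the gaps between
consecutive ranks. This vector is constant during the lull, and it determines the
trajectory up to labels and a shift of time. Write $|a|=\sum_ja_j$. Time reversal
turns a lull with gaps $a$ into a lull with gaps $Ja=(a_n,\dots,a_1)$. Set
\[
\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad
\eta=\min\{d,\;T/(2\lambda)\}.
\]

\begin{lemma}[Gaps]
\label{lem:gaps}
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item In bounded time, the gap between two cyclic neighbours changes by a factor
bounded above and below.
\item Suppose two neighbours cross the same endpoint of $W$ in consecutive events,
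with $q$ writers in between. Their gap is multiplied by $\rho_q$ if they start
writing, and by $1/\rho_q$ if they finish.
\item A lull with $|a|<\eta$ is followed by $N$ write starts, then $N$ write ends,
then a lull with the same ranking and gaps $\Lambda a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Lift the two jobs to the real line and fix a time interval $[0,\tau]$. Their
gap $g$ is constant unless an endpoint of a lift of $W$ separates them. Each
endpoint does so during a single subinterval. If this begins at $t_k$, it lasts at
most $g(t_k)/r_{\min}$. Thus
$g(t)\le g(0)+(r_{\max}/r_{\min})\sum_{t_k<t}g(t_k)$. The number of terms is
bounded in terms of $\tau$, and induction gives $g(t)\le K_\tau g(0)$. Reversal
gives the lower bound.

(b) Between the two events the follower covers the old gap and the job ahead covers
the new one. The factor is the ratio of their speeds.

(c) There are $j$ writers after $j$ starts and $N-j$ after $j$ ends, so (b) gives
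the factor $\lambda_j$. At the last start the leader has written
$\sum\rho_ja_j\le|a|<d$. At the last end it has computed
$\sum\lambda_ja_j\le\lambda|a|<T$. So the order of events is as stated.
\end{proof}

Part (c) extends the diagonal map of \cite[\S4]{source} to a binding cap. It also
shows that the excepted job in the definition of $S_\delta$ is needed: all $N$ jobs
can stay within $\delta<\eta$ for ever only if $a_1=0$.

We now follow one job, the \emph{scout}, while the others form a tight
\emph{pack}. The scout's \emph{lead} $g$ is the cyclic gap from the head of the
pack forward to the scout.

\begin{lemma}[The scout gains]
\label{lem:scout}
For each $h>0$ there are $\delta_0,K>0$, depending also on $h$, with the following
property. Let $0\le\delta\le\delta_0$. Suppose that throughout a time interval $I$
the pack lies in an arc of length $\delta$ and the scout is at distance at least
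$h$ from every other job. Then $|I|\le K$, and $g(t')\ge g(t)-K\delta$ for all
$t\le t'$ in $I$.
\end{lemma}

\begin{proof}
Let $x$ be the position of the head of the pack. The pack is split between the two
phases only while $x$ is within $\delta$ of an endpoint of $W$. This takes time
$O(\delta)$ per cycle of $x$. At all other times there are three cases. If scout
and pack are in the same phase, $\dot g=0$. If only the scout writes,
$\dot g=w_1-v_1=0$. If only the pack writes, $\dot g=v_n-w_n>0$. So within one
cycle $g$ never falls by more than $O(\delta)$.

Consider a full cycle of $x$ inside $I$, starting with lead $g_0\in[h,\ell-h]$, and
put $b=\min\{h,d,T\}$. The set $\{x\in W:x+g_0\notin W\}$ has length
$\min\{g_0,\ell-g_0,d,T\}\ge b$. If $g$ stays within $b/4$ of $g_0$, the third case
therefore holds on a set of $x$ of length at least $b/2-O(\delta)$, hence for a
time bounded below. Otherwise $g$ exceeds $g_0+b/4$ during the cycle. Either way,
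for small $\delta$, the cycle increases $g$ by at least a positive constant. So $I$
contains boundedly many cycles, and both claims follow.
\end{proof}

Take $\delta=0$, so that the pack is a single point, and suppose the scout is not
at that point. The lemma shows that $g$ is nondecreasing, with $g\to0$ as
$t\to-\infty$ and $g\to\ell$ as $t\to+\infty$. Every such trajectory leaves
synchrony and returns to it with the scout one cycle ahead. We need the exact
transition map near one of them.

\begin{proposition}[The passage map]
\label{prop:passage}
There are $u\in(0,\eta/3)$, $r>0$ and an integer $E$ with the following property.
Every lull with gaps in
\[
V=\{a:\ |a_1-u|<r,\ \ 0\le a_j<r\ \text{ for }j\ge2\}
\]
leads, after $E$ events, to a lull in which the former leader is last and the other
jobs keep their order. Its gaps $\Pi a$ are
\begin{equation}
(\Pi a)_j=\kappa_ja_{j+1}\quad(1\le j\le n-1),\qquad
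(\Pi a)_n=2u-a_1-\sum_{j=1}^{n-1}\gamma_ja_{j+1},
\label{eq:Pi}
\end{equation}
with constants satisfying
\begin{equation}
\kappa_j>0,\qquad\kappa_j\kappa_{n-j}=1,\qquad\gamma_j=\kappa_j\gamma_{n-j}.
\label{eq:sym}
\end{equation}
If all $a_j>0$, no two of the $E$ events are simultaneous.
\end{proposition}

\begin{proof}
\emph{A symmetric trajectory without ties.} Let the pack be a point. Consider the
two trajectories with (scout, pack) at $(\ell/2,0)$ and at $(0,\ell/2)$ at time
$0$. Both states are fixed by $x\mapsto-x$, so both trajectories satisfy
$x(-t)=-x(t)$. They are distinct orbits, since an orbit symmetric about two
different times is periodic, which $g\to\ell$ forbids.

Scout and pack can have simultaneous events only at the states $(d/2,-d/2)$ and
$(-d/2,d/2)$. These are exchanged by $x\mapsto-x$, so a symmetric orbit through one
passes through both. Distinct orbits are disjoint. Hence at least one of our two
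trajectories avoids both states, and we take it as the reference.

At a sufficiently negative time the reference has a lull with gaps
$(u,0,\dots,0)$, where $0<u<\eta/3$. By symmetry it later has a lull with gaps
$(0,\dots,0,u)$ and the scout last. List the events between these lulls, counting
each event of the pack as $n$ events in order of rank. Let $E$ be their number.

\emph{The map is affine.} Apply \eqref{eq:step} in this same order to a lull with
gaps in $V$. At an event of a pack member, the residuals of the members that have
yet to cross the same endpoint are sums of gaps inside the pack. They are
nonnegative by induction and Lemma~\ref{lem:gaps}(b). Every other residual just
after an event is strictly positive on the reference, and stays so if $r$ is
small. The order is therefore the true one on all of $V$, and it has no ties when
the gaps are positive.

Thus $\Pi$ is affine. By Lemma~\ref{lem:gaps}(b) each gap inside the pack is
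multiplied by a positive constant $\kappa_j$. The last component has the form
\[
(\Pi a)_n=u-\gamma_0(a_1-u)-\sum_{j=1}^{n-1}\gamma_ja_{j+1}.
\]
When the pack is a point, the lifted trajectories are disjoint graphs of the
scout's position over the pack's. A larger initial lead therefore gives a smaller
final lag, and $\gamma_0>0$.

\emph{Reversal.} If $a\in V$ is close to $(u,0,\dots,0)$, then $J\Pi a\in V$. The
reversed trajectory goes in $E$ events from a lull with gaps $J\Pi a$ to one with
gaps $Ja$. Hence $(J\Pi)^2$ is the identity on a set with nonempty interior, and so
as an affine map. Now $(J\Pi a)_{j+1}=\kappa_{n-j}a_{n-j+1}$, so component $j+1$ of
this identity gives $\kappa_{n-j}\kappa_j=1$. Its first component reads
\[
u+\gamma_0^2(a_1-u)+\sum_{j=1}^{n-1}
\bigl(\gamma_0\gamma_j-\kappa_j\gamma_{n-j}\bigr)a_{j+1}=a_1 .
\]
Therefore $\gamma_0=1$ and $\gamma_j=\kappa_j\gamma_{n-j}$.
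\end{proof}

\section{Stable relays}
\label{sec:relay}

A periodic orbit is \emph{stable} if trajectories that start close enough to it
remain as close to it as we please at all later times.

\begin{theorem}[Stable relays]
\label{th:relay}
Let $N\ge3$ identical jobs satisfy Assumptions~\ref{as:block}--\ref{as:cont}, with
any $T,d>0$. For every sufficiently large integer $m$ there is an invariant open
set $\mathcal I_m$ on which the fleet alternates, for all time, one passage of
Proposition~\ref{prop:passage} with $m$ cycles in which all $N$ writes overlap.
Moreover:
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item $\mathcal I_m$ contains a stable periodic orbit $\Gamma_m$, which passes
within $O(\lambda^{-m/2})$ of synchrony;
\item $\mathcal I_m\subset S_\delta$ whenever $\delta\ge K\lambda^{-m/2}$;
\item $\Prob(\mathcal I_m)\ge c\,m\,\beta^{-m}$.
\end{enumerate}
\end{theorem}

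\begin{proof}
We first study the affine map $F_m=\Lambda^m\Pi$ on $\mathbb R^n$, and then check
that the fleet follows it.

\emph{Rescaling.} Put $s_0=1$ and $s_j=B_j^m\kappa_1\cdots\kappa_j$, and use the
coordinates $z_j=s_ja_{j+1}$ for $0\le j\le n-1$. By \eqref{eq:sym},
$\kappa_1\cdots\kappa_{n-j}=\kappa_1\cdots\kappa_{j-1}$ for $1\le j\le n-1$. With
\eqref{eq:B} this gives $s_{n-j}=s_j/\kappa_j$, and in particular
$s_{n-1}=\lambda^m=\lambda_n^{-m}$. Substituting in \eqref{eq:Pi}, the map $F_m$
becomes
\begin{equation}
(z_0,\dots,z_{n-1})\mapsto
\Bigl(z_1,\dots,z_{n-1},\ 2u-z_0-\sum_{j=1}^{n-1}\varepsilon_jz_j\Bigr),
\qquad\varepsilon_j=\frac{\gamma_j}{s_j}.
\label{eq:shift}
\end{equation}
The last entry is $(\Pi a)_n$. The coefficients satisfy
\[
\varepsilon_j=O(\lambda^{-m}),\qquad
\varepsilon_{n-j}=\frac{\kappa_j\gamma_{n-j}}{s_j}=\varepsilon_j .
\]
For large $m$ there is a fixed point $z^*$. All its coordinates equal
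$2u/(2+\sum\varepsilon_j)$, which tends to $u$.

\emph{Spectrum.} The linear part $A_m$ of \eqref{eq:shift} has characteristic
polynomial $p(\zeta)=\zeta^n+\sum_j\varepsilon_j\zeta^j+1$. Because
$\varepsilon_{n-j}=\varepsilon_j$, the function
\[
e^{-\mathrm{i}n\theta/2}p(e^{\mathrm{i}\theta})
=2\cos\frac{n\theta}{2}+\sum_{j=1}^{n-1}\varepsilon_j
\cos\Bigl(\bigl(j-\tfrac n2\bigr)\theta\Bigr)
\]
is real. Once $\sum|\varepsilon_j|<2$, its sign alternates at the points
$\theta=2\pi k/n$, $k=0,\dots,n$. So $p$ has $n$ distinct roots, all on the unit
circle. (This criterion for palindromic polynomials is known; see \cite{ll}.)

As $m\to\infty$ the roots tend to those of $\zeta^n=-1$. The eigenvectors
$(1,\zeta,\dots,\zeta^{n-1})$ then tend to an orthogonal basis of vectors of equal
length. For large $m$, in the Euclidean norm, it follows that
\begin{equation}
\|A_m^k\|\le2\qquad\text{for all }k\in\mathbb Z.
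\label{eq:bounded}
\end{equation}

\emph{The fleet follows $F_m$.} Fix $r'>0$, independent of $m$, with
$3r'<\min\{r,u/2\}$ and $u+3r'<\lambda(u-3r')$. Let $U_m$ be the union of the
images of the ball $\{\|z-z^*\|<r'\}$ under all $F_m^k$, $k\in\mathbb Z$. It is
open and invariant. By \eqref{eq:bounded}, for large $m$, every coordinate of
every point of $U_m$ lies in $(u-3r',u+3r')$. Hence $a_1$ lies in that interval,
and $a_{j+1}\asymp B_j^{-m}\le\lambda^{-m}$ for $j\ge1$. So $U_m\subset V$, all
gaps are positive, and the passage takes place.

For $a\in U_m$ and $0\le k\le m$ put $a^{(k)}=\Lambda^k\Pi a$. Each component is
monotone in $k$, so it lies between its values in $\Pi a$ and in $F_ma\in U_m$.
Thus $|a^{(k)}|\le|\Pi a|+|F_ma|<3u<\eta$ for large $m$, and
Lemma~\ref{lem:gaps}(c) applies $m$ times. The fleet arrives at a lull with gaps
$F_ma$. Let $\mathcal I_m$ be the union of the trajectories through lulls with gaps
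in $U_m$. They have no simultaneous events, so $\mathcal I_m$ is open.

\emph{Conclusions.} The same comparison with the two ends gives
\begin{equation}
a^{(k)}_1\asymp\lambda^{k-m},\qquad a^{(k)}_n\asymp\lambda^{-k},\qquad
a^{(k)}_j=O(\lambda^{-m})\quad(1<j<n).
\label{eq:profile}
\end{equation}
Each application of $F_m$ rotates the labels by one place. So $z^*$ gives a
periodic orbit $\Gamma_m$ whose return map is $F_m^N$, and \eqref{eq:bounded} makes
it stable. Taking $k=\lfloor m/2\rfloor$ in \eqref{eq:profile} completes (a).

During a passage the pack has width $O(\lambda^{-m})$. In the lulls with
$k\le m/2$ the first $N-1$ jobs lie within $O(\lambda^{-m/2})$, and in those with
$k\ge m/2$ the last $N-1$ do. Lemma~\ref{lem:gaps}(a) covers the times in between.
This proves (b).

In gap coordinates $U_m$ has volume at least $c\prod_js_j^{-1}\asymp\beta^{-m}$.
Both $\Pi$ and $\Lambda$ preserve volume. The sets $\Lambda^k\Pi U_m$,
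$0\le k\le m$, are disjoint, because their last coordinates lie in the disjoint
intervals $\lambda^{-k}(u-3r',u+3r')$. Finally, each gap vector with $|a|<\eta$ is
realised in a lull for a range of leader positions of length at least $T/2$. This
proves (c).
\end{proof}

\begin{remark}[A relay that can be checked by hand]
Take $N=3$, uncapped equal sharing, $T=10$ and $d=1$, so that the load $Nd/T$ is
$0.3$. If $1<a_1<9$ and $a_2<1$, the leader writes alone and the other two collide.
The cycle then sends $(a_1,a_2)$ to $(a_1+1-a_2,\,a_2)$. Eight such cycles,
followed by re-ranking with the leader last, give
$\Pi(a_1,a_2)=(a_2,\,3-a_1+7a_2)$. If $a_1+a_2/2<1$, all three collide and the
cycle gives $(2a_1,a_2/2)$. In units of $1/19$,
\[
(32,1)\xrightarrow{\ \Pi\ }(1,32)\to(2,16)\to(4,8)\to(8,4)\to(16,2)\to(32,1),
\]
and every inequality along the way is strict. The linear part of $\Lambda^5\Pi$ has
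determinant $1$ and trace $7/32$, so it is conjugate to a rotation. Every nearby
launch has five triple collisions in each thirteen cycles of the pack, for ever.
\end{remark}

\section{The probability of a permanent storm}
\label{sec:law}

Theorem~\ref{th:relay} uses one special passage and equal waiting times between
passages. We now show that, up to a constant factor in probability, it misses
nothing.

\begin{theorem}[Storm law]
\label{th:law}
Let $N\ge3$ identical jobs satisfy Assumptions~\ref{as:block}--\ref{as:cont}, with
any $T,d>0$. For all sufficiently small $\delta$,
\[
c\,\delta^{\alpha}\log(1/\delta)\ \le\ \Prob(\operatorname{int}S_\delta)\ \le\
\Prob(S_\delta)\ \le\ K\,\delta^{\alpha}\log(1/\delta).
\]
Put $M=2\log(1/\delta)/\log\lambda$. Almost every trajectory in $S_\delta$ is a
relay, in the sense that it alternates between two regimes:
\begin{itemize}[leftmargin=*,itemsep=1pt]
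\item \emph{handovers}, of duration at most $K$, in which the leader laps the pack
and becomes its last member;
\item finite \emph{dwells}, each containing at least $M-K$ cycles in which all $N$
writes overlap.
\end{itemize}
Its long-run average of $R$ is at least $1-K/\log(1/\delta)$.
\end{theorem}

\begin{proof}
Note that $\beta^{-M}=\delta^\alpha$. The lower bound is Theorem~\ref{th:relay}(b)
and (c) with $m=\lceil M+K\rceil$.

The set $S_\delta$ is forward invariant and $\mu$ is finite and invariant. So almost
every trajectory in $S_\delta$ satisfies the storm condition at all negative times
as well. We may also assume that its gaps are positive. Fix such a trajectory, and
put $h=\eta/3$.

\emph{Step 1: handovers and dwells.} Call a job \emph{away} when it is at distance
at least $h$ from all the others. It is then the excepted job, so the others lie in
an arc of length $\delta$ and Lemma~\ref{lem:scout} applies. A maximal interval on
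which a job is away thus has length at most $K$. At each end of it the lead either
equals $h$ or lies in $[\ell-h-\delta,\ell-h]$. The lead cannot fall by more than
$K\delta$. So it either goes from the first alternative to the second, or stays
within $O(\delta)$ of one of them throughout. Call the interval a handover in the
first case. Handovers are disjoint and their durations are bounded below, so they do
not accumulate. Call the complementary intervals dwells.

When no job is away, the whole fleet lies in an arc of length $h+\delta$. Hence
throughout a dwell it lies in an arc of length $h+O(\delta)<\eta$. Exactly one
cyclic gap then exceeds $\ell/2$. By continuity it is always the same one, so the
ranking and the gaps $a_1,\dots,a_n$ are defined for the whole dwell. Each time the
leader passes the middle of the compute arc the fleet is in a lull, and consecutive
such lulls are related by $\Lambda$. Since $a_1$ grows forwards in time and $a_n$
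grows backwards, every dwell is finite.

Index the dwells by $s\in\mathbb Z$, and let $m_s$ be the number of applications of
$\Lambda$ in dwell $s$. The rest of a dwell has bounded duration. By
Lemma~\ref{lem:gaps}(a) we obtain three rules:
\begin{enumerate}[label=(\arabic*),itemsep=1pt]
\item each dwell begins with $a_n=h$ and ends with $a_1=h$;
\item dwell $s$ multiplies $a_j$ by $\lambda_j^{m_s}$, up to a bounded factor;
\item a handover moves the gap of rank $j+1$ to rank $j$ and changes it by a bounded
factor.
\end{enumerate}

\emph{Step 2: every dwell is long.} After $k$ cycles of dwell $s$ we have
$a_1\asymp\lambda^{k-m_s}$ and $a_n\asymp\lambda^{-k}$. The storm condition forces
$\min\{a_1,a_n\}\le\delta$, and also $a_j\le\delta$ for $1<j<n$. At the middle of
the dwell this gives $\lambda^{-m_s/2}\le K\delta$, that is,
\begin{equation}
m_s\ge M-K\qquad\text{for every }s.
\label{eq:long}
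\end{equation}
Since $1-R\le K|a|$, the integral of $1-R$ over dwell $s$ and the next handover is
$O(1+\delta m_s)$. Their duration is at least $cm_s$. The long-run average of $1-R$
is therefore $O(1/M+\delta)$, as claimed.

\emph{Step 3: every gap is small.} Consider the gap $a_{j+1}$ at the end of dwell
$0$, where $1\le j\le n-1$. Follow it forwards until it has rank $1$ and size $h$,
and backwards until it has rank $n$ and size $h$. Rules (1)--(3) give
\[
a_{j+1}\asymp\prod_{s=1}^{j}\lambda_{j+1-s}^{-m_s}
\qquad\text{and}\qquad
a_{j+1}\asymp\prod_{s=0}^{n-1-j}\lambda_{j+1+s}^{\,m_{-s}} .
\]
If $j\le N/2$, every base in the first product is at least $1$. If $j>N/2$, every
base in the second is at most $1$, and the product of these bases is $1/B_j$. In
either case \eqref{eq:long} applies term by term. Using the second formula for
$j=n-1$ as well, we get
\begin{equation}
a_{j+1}\le KB_j^{-M}\quad(1\le j\le n-2),\qquad a_n\le K\lambda^{-m_0}.
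\label{eq:box}
\end{equation}

\emph{Step 4: counting.} By Lemma~\ref{lem:gaps}(a), after enlarging $K$, these
$n-1$ gaps satisfy \eqref{eq:box} for one more unit of time. Let $E_m$ be the set of
states that satisfy \eqref{eq:box} with $m_0=m$, for some labelling of the jobs.
Since $B_{n-1}=\lambda$,
\[
\mu(E_m)\le K\beta^{-M}\lambda^{M-m}.
\]
Let $Z_m$ be the set of states, on the trajectories considered, that lie in a dwell
of $m$ cycles or in the handover before it. From $Z_m$ the fleet spends at least one
unit of time in $E_m$ during $[0,Km]$. Integrating this over $Z_m$ and using the
invariance of $\mu$ gives $\mu(Z_m)\le Km\,\mu(E_m)$. By \eqref{eq:long},
\[
\mu(S_\delta)\le K\beta^{-M}\sum_{m\ge M-K}m\,\lambda^{M-m}\le K'M\beta^{-M}.
\]
The density of $\mu$ with respect to $\Prob$ is bounded above and below, so this is
the upper bound.
\end{proof}

The lower bound counted only states in lulls. The same law therefore holds for the
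launches of \cite{source}, in which every job starts at a uniform point of its
compute phase.

\begin{corollary}[The product form is not ergodic]
Under the same hypotheses $\mu$ is not ergodic. For every $\varepsilon>0$, the
long-run average of $R$ exceeds $1-\varepsilon$ on a set of launches of positive
probability.
\end{corollary}

\begin{proof}
The second statement is part of Theorem~\ref{th:law}. It implies the first, because
$\int R\,d\mu<1$.
\end{proof}

\section{What this says operationally}
\label{sec:practice}

\paragraph{Jobs launched together need not drift apart.} A common start, or a common
restart after a failure, places the fleet where the relays pass.

\begin{corollary}[Common launch]
\label{cor:launch}
Launch the jobs independently and uniformly in an interval of small length $\delta$
inside the compute arc. The launch is in $S_\delta$ with probability at least
$c\,\delta^{\alpha-N+1}$. For $N=3$ this bound is a positive constant.
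\end{corollary}

\begin{proof}
The gap vector has density $N!\,(\delta-|a|)\delta^{-N}$, which is at least
$\delta^{-n}$ where $|a|\le\delta/2$. Take $m=\lceil M+K\rceil$ with $K$ large. Then
$\mathcal I_m\subset S_\delta$, and by \eqref{eq:profile} the set
$\Lambda^{\lfloor m/2\rfloor}\Pi U_m$ lies in $\{|a|\le\delta/2\}$. Its volume is at
least $c\beta^{-m}\asymp\delta^\alpha$.
\end{proof}

\paragraph{A relay wears out no faster than diffusion.} In \cite[\S7]{source} a
stagger is found to last for order $\sigma^{-2}$ cycles under jitter $\sigma$. The
saddle alone would suggest that a storm lasts for order $\log(1/\sigma)$.

\begin{corollary}[Jitter and detuning]
\label{cor:robust}
Fix a sufficiently large $m$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=1pt]
\item Start on $\Gamma_m$, and multiply the size of each new phase by an independent
positive random factor of mean $1$ and variance at most $\sigma^2$. The fleet keeps
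the event order of $\Gamma_m$ for $k$ periods with probability at least
$1-K_mk\sigma^2$.
\item Let $N$ be odd. For all $(T_i,d_i)_i$ close enough to $(T,d)$, the fleet has a
stable periodic orbit near $\Gamma_m$, and an open set of launches keeps the event
order of $\Gamma_m$ for ever. For even $N$ the same holds for small detunings
subject to at most one linear condition.
\end{enumerate}
\end{corollary}

\begin{proof}
Take a section at the event that opens one lull of $\Gamma_m$, with the residuals $y$
of the other $n$ jobs as coordinates. Let $p$ list the sizes of the phases begun
during one period. The orbit has no ties. So by \eqref{eq:step}, for $(y,p)$ near
their values $(y^*,p^*)$ on $\Gamma_m$, the event order is unchanged and the return
map is
\[
y-y^*\mapsto A(y-y^*)+G(p-p^*).
\]
The matrices $A$ and $G$ do not depend on $p$, and $A$ is conjugate to $A_m^N$. Choose
a Euclidean norm in which $A$ is an isometry.

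(a) Along this recursion $A^{-k}(y_k-y^*)$ is a martingale with second moment at most
$K_mk\sigma^2$. Apply Doob's inequality to it, and Chebyshev's inequality to each of
the $k$ vectors $p$. With the stated probability $(y,p)$ stays in the neighbourhood
where the recursion is the true dynamics.

(b) As $m\to\infty$ the eigenvalues of $A$ tend to the distinct numbers
$\zeta^N=-\zeta$, where $\zeta^n=-1$. For odd $N$ none of these is $1$, so $I-A$ is
invertible. For even $N$ it has rank at least $n-1$. Hence
$(I-A)(y-y^*)=G(p-p^*)$ has a small solution under the stated conditions. A small
ball around that solution is invariant.
\end{proof}

In case (b), jobs with different free periods complete checkpoints at exactly the
same long-run rate. They are frequency locked, although nothing attracts them.

\paragraph{Large fleets launched at random obey the product form.} The failure of
ergodicity does not prevent sizing for a typical launch. For uncapped equal sharing
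with $T=1$, Proposition~\ref{prop:measure} gives
\begin{equation}
\mu(n_w=q)\ \propto\ \frac{N!}{(N-q)!}\,d^{\,q}.
\label{eq:product}
\end{equation}
At $(N,Nd)=(8,0.3)$ and $(32,0.9)$ this assigns probability $7.2\%$ and $64.3\%$ to
two or more writers. The time fractions measured in \cite[\S6]{source} are
$7.0\pm0.8\%$ and $63.9\pm1.3\%$.

\begin{proposition}[Geometric bursts]
Take uncapped equal sharing with $T=1$ and $d=L/N$, where $L<1$ is fixed. Launch the
jobs at independent uniform points of the compute phase. For each fixed $q$, the
long-run fraction of time with at least $q$ writers tends to $L^q$ in probability as
$N\to\infty$.
\end{proposition}

\begin{proof}
The weights in \eqref{eq:product} are at most $L^q$ and tend to $L^q$. So
$\mu(n_w\ge q)\to L^q$, and the launch law $\mu(\cdot\mid n_w=0)$ is at most
$\mu/(1-L)$. It suffices to argue under $\mu$.

Let $X$ be the fraction of $[0,1]$ with at least $q$ writers. The jobs computing at
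time $0$ number $N-O(1)$ in probability, and they start writing at independent
uniform times in $[0,1]$. For any $L'<L$, these times can be coupled, with
probability tending to $1$, to contain a Poisson process of rate $L'/d$. Deleting
customers from a processor-sharing queue delays none of the others. So $X$ then
dominates the same fraction for an initially empty M/D/1 processor-sharing queue of
load $L'$, run for $1/d\to\infty$ service times. That queue is regenerative with
stationary law $(1-L')(L')^j$ \cite{kelly}, so its fraction tends to $(L')^q$.

Thus the negative part of $X-L^q$ tends to $0$ in mean. As $\mathbb E_\mu X\to L^q$,
we get $X\to L^q$ in $L^1(\mu)$. By Birkhoff's theorem the long-run fraction is the
conditional expectation of $X$ given the invariant sets, so it converges too.
\end{proof}

\section{Limitations}
\label{sec:limits}

\emph{The constants are not uniform in $N$.} Theorem~\ref{th:law} lets $\delta$ tend
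to zero for a fixed fleet. Tight permanent storms are very rare in a large fleet, and
the bound of Corollary~\ref{cor:launch} tends to zero for every $N\ge4$.

\emph{The robustness is local.} The tolerances in Corollary~\ref{cor:robust} depend
on $m$, and the gaps inside a relay are exponentially small in $m$. We make no claim
that a relay survives the jitter or heterogeneity of a production fleet.

\emph{The proof of stability needs reversal.} With three different phases in a cycle,
time reversal changes their order and is no longer a symmetry. The identities
\eqref{eq:sym} are then unavailable. Asynchronous checkpoints, unequal allocation and
non-monotone rules are also outside Theorems~\ref{th:relay} and \ref{th:law}.

\section{Relation to earlier work, and an open question}
\label{sec:open}

The model and the uncapped diagonal map are due to \cite{source}, and the invariant
measure belongs to queueing theory \cite{bcmp,kelly,zachary}. Divergence-free and
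reversible networks of smooth phase oscillators are studied in \cite{abb,pikovsky}.
The first of these describes neutral periodic orbits and connections along cluster
states for three and four oscillators. In dissipative networks, heteroclinic cycles
between unstable cluster states can attract \cite{kk}. Proposition~\ref{prop:measure}
excludes that mechanism here.

Looking for periodic orbits near a symmetric homoclinic orbit is an idea of Devaney
\cite{devaney}. Infinitely many elliptic orbits are known to arise from tangencies in
reversible planar maps \cite{ls} and in conservative three-dimensional flows
\cite{br}. The closest mechanism we know is that of Simpson and Tuffley \cite{st}.
They obtain infinitely many attracting periodic orbits of a piecewise-linear map from
a homoclinic connection to a saddle with one unstable direction, at specially tuned
parameters. Here the saddle has up to $\lceil N/2\rceil-1$ unstable directions,
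volume is preserved, and the connection exists at all parameter values. The expanding
directions are neutralised by the rotation of ranks in \eqref{eq:shift}. We know of no
earlier counterpart of the two-sided law in Theorem~\ref{th:law}.

That law allows one job outside the pack. If two are allowed, they can leave together
or interact on the way round, and the classification in Step 1 no longer applies. Our
lower bound remains valid for this weaker kind of storm. What is its true exponent,
and do stable periodic orbits still carry a fixed share of its probability?

\section{Conclusion}

For three or more identical, deterministic jobs under monotone anonymous contention,
the operator's suspicion has a two-part answer. Contention almost surely does not
make the fleet converge to synchrony. It can nevertheless keep all jobs but one
arbitrarily close together for ever, on an open set of launches, at any load and under
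any cap. Almost every sufficiently tight storm of this kind is a relay, and the
probability of one of width $\delta$ has exact order $\delta^\alpha\log(1/\delta)$.

\end{document}
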